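# Exact dissipativity of smooth systems from approximate input-output simulation, with sharp loss exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the QSR dissipativity of an abstraction is inherited by a system that it simulates with precision $\epsilon$. Agarwal, Sajja, Antsaklis and Gupta stated that dissipativity is inherited under matrix conditions that do not involve $\epsilon$. We show that their statement fails, and that in general only an inequality with a constant bias survives. We then remove the bias for systems that are Lipschitz in the state, of class $C^{1+\alpha}$ near an interior equilibrium ($0<\alpha\le2$), stabilizable to first order, and detectable. If the abstraction is quasi-dissipative with bias $\beta$, such a system is exactly dissipative on its whole state space once $Q$ and $R$ are increased by $O(\epsilon^{\alpha/(1+\alpha)}+\beta^{\alpha/(2+\alpha)})$. The result holds in continuous and discrete time, for arbitrary abstractions and storage functions. Both exponents are optimal, and the rate $\epsilon^{2/3}+\beta^{1/2}$ cannot be improved even for polynomial systems. For Lipschitz discrete-time systems of this class on compact sets, finite abstractions certify every quadratic supply rate that holds with a margin.

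**Key words.** Dissipativity, quasi-dissipativity, passivity, abstraction, approximate simulation

## 1. Introduction

An abstraction replaces a dynamical system by a simpler model, often a finite one, whose trajectories stay within a prescribed distance of those of the system [2, 3, 4]. It is useful when a property verified on the model can be asserted for the system. Dissipativity [5] is a natural candidate, because it covers passivity and finite gain and behaves well under interconnection.

The difficulty is one of scale. A simulation relation allows a fixed error at every instant, whereas a quadratic dissipation inequality constrains arbitrarily small signals over arbitrarily long times. For a similar reason, simulation relations must be strengthened before they preserve stability [6].

Agarwal, Sajja, Antsaklis and Gupta [1] studied this question for approximate input-output simulation. Their first main result, [1, Theorem 14], asserts that dissipativity of the abstraction implies dissipativity of the system with perturbed matrices. Its proof bounds integrals of the simulation errors independently of the time horizon. The assertion is false as stated (Example 1 below). What the calculation supports is quasi-dissipativity [7, 8], in which the system may generate energy at a constant rate.

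Other results with additive errors also keep a residual term. Xu, Ozay and Gupta [9] obtain quasi-passivity and ultimate boundedness for quantized and symbolic implementations. Rungger and Tabuada [10] transfer a practical form of input-output stability.

Exact inequalities have been obtained from other kinds of information. Xia, Antsaklis, Gupta and Zhu [11] assume an error that is small in $\mathcal L_2$ relative to the input, which a fixed precision does not provide. Linearization gives dissipativity near an equilibrium [12]. Polynomial approximations [13] and piecewise affine storage functions [14] give regional certificates by building the approximation error into the search for a storage function; in [14] the error bounds must vanish at the origin. We know of no earlier valid result that derives exact dissipativity of a nonlinear system from a fixed precision and an arbitrary quasi-dissipative abstraction.

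Our main contribution is such a result, with the optimal order of loss, for smooth, stabilizable and detectable systems. The abstraction may be finite and nondeterministic, and its storage function need not be continuous. It may also have a bias. This matters because the finite models constructed in [1, 9] are only shown to be quasi-dissipative. We do not assume that the system is stable, or that its linearization is dissipative.

The main idea is to amplify a small periodic signal that extracts energy by adding independent random time shifts of it. This raises its power to a level that the abstraction can resolve, and barely changes the extracted energy per unit of power. The cancellation we use is the one behind Lindeberg's replacement method and Hoeffding's decomposition [15, 16]. To pass from periodic to arbitrary trajectories, we cut trajectories at times chosen as in Pliss's lemma [17].

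Section 2 gives the setting. Section 3 states the transfer theorem, its optimality and its consequence for finite abstractions. Section 4 contains examples on the role of the assumptions, and Section 5 concludes. The longer proofs are collected in the Appendix.

**Table 1. Notation**

| Notation | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm, or the induced matrix norm |
| $B_d$ | closed ball of radius $d$ about the origin |
| $\mathcal Dx(t)$ | $\dot x(t)$ in continuous time, $x(t+1)$ in discrete time |
| $\int_{t_0}^{t_1}$ | time integral, or $\sum_{t=t_0}^{t_1-1}$ in discrete time |
| $C^{1+\alpha}$ | Hölder class $C^{1,\alpha}$ if $0<\alpha\le1$, and $C^{2,\alpha-1}$ if $1<\alpha\le2$ |

## 2. Preliminaries

### 2.1. System description

We consider a system $\Sigma$ in continuous or discrete time,
$$\mathcal Dx=f(x,u),\qquad y=h(x,u),\qquad x\in X\subseteq\mathbb R^n,\quad u\in U\subseteq\mathbb R^m .$$
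The maps $f,h$ are continuous, and inputs are measurable and locally bounded. Solutions starting in $X$ exist and remain in $X$ for all positive times. We write $z=(y,u)$ and $g=(f,h)$.

Fix $\alpha\in(0,2]$, $d\in(0,1]$ and $L\ge1$.

**Assumption 1 (Regularity).** Both $X$ and $U$ contain the ball $B_d$, and $g(0,0)=0$. Moreover:

(a) the $C^{1+\alpha}$ norm of $g$ on $B_d\times B_d$ is at most $L$;

(b) for each $u\in U$, the Lipschitz constant of $g(\cdot,u)$ on $X$ and its $C^{1+\alpha}$ norm on $B_d$ are at most $L(1+|u|)$.

Conditions (a) and (b) hold with $\alpha=2$ and suitable $L$ if $g$ is $C^3$ and $X,U$ are compact. They also allow unbounded inputs, as in control-affine systems with smooth Lipschitz coefficients.

**Assumption 2 (Stabilizability and detectability).** The pair $A=\partial_xf(0,0)$, $B=\partial_uf(0,0)$ is stabilizable. There is a function $W:X\to[0,\infty)$ such that, along all trajectories,
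$$W(x(t_1))-W(x(t_0))\le\int_{t_0}^{t_1}\big(L|z|^2-\min\{1,|x|^2\}\big).\tag{1}$$

Inequality (1) is a Lyapunov form of detectability, of the type used in [18]. It holds with $W=0$ if the state is part of the output.

### 2.2. System relations

An *abstraction* $T$ is any transition system on the same time axis as $\Sigma$ whose inputs and outputs have the same dimensions as those of $\Sigma$. Its signals $\hat z=(\hat y,\hat u)$ are measurable and locally bounded. Its state set is arbitrary.

**Definition 3.** We write $\Sigma\preceq^\epsilon T$ if for every $x_0\in X$ there is a state $\hat x_0$ of $T$ with the following property. For every finite trajectory of $\Sigma$ from $x_0$, some trajectory of $T$ from $\hat x_0$ of the same duration satisfies $|z(t)-\hat z(t)|\le\epsilon$ throughout.

This is the consequence of approximate input-output simulation that is used in the proof of [1, Theorem 14], where one abstract input matches both the output and the transition. Precision $(\epsilon_u,\epsilon_y)$ in the infinity norm gives $\epsilon^2=m\epsilon_u^2+(\dim y)\epsilon_y^2$.

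### 2.3. Dissipativity

Let
$$\Pi=\Pi^T=\begin{bmatrix}Q&S\\S^T&R\end{bmatrix},\qquad \omega(z)=z^T\Pi z=y^TQy+2y^TSu+u^TRu .$$

**Definition 4.** A system is *dissipative* with respect to a supply rate $\varpi(z)$ if some finite nonnegative function $V$ of the state satisfies
$$V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}\varpi(z)$$
along all trajectories. It is *$\Pi$-dissipative* if this holds for $\varpi=\omega$. It is *$\Pi$-quasi-dissipative with bias $\beta\ge0$* if this holds for $\varpi=\omega+\beta$.

**Remark 5.** We use Willems' criterion [5, Theorem 1]: a system is dissipative if and only if, for each initial state, the integrals of the supply rate along all finite trajectories from that state are bounded below. The negative of their infimum is then a storage function.

Multiplying a supply rate by a positive number does not affect dissipativity. We therefore normalize $|\Pi|\le1$.

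## 3. Dissipativity transfer between systems and abstractions

We first determine what an abstraction implies about the system. We then show that finite abstractions provide the required hypothesis.

### 3.1. From a quasi-dissipative abstraction to the system

Without Assumptions 1 and 2, the argument of [1] gives the following corrected statement.

**Proposition 6.** *Let $|\Pi|\le1$ and $\Sigma\preceq^\epsilon T$, and let $T$ be $\Pi$-quasi-dissipative with bias $\beta$. Then $\Sigma$ is dissipative with respect to $\omega(z)+2\epsilon|z|+\epsilon^2+\beta$.*

*Proof.* Along matched trajectories, $\omega(\hat z)\le\omega(z)+2\epsilon|z|+\epsilon^2$. The integral of the stated supply rate is therefore at least $-\hat V(\hat x_0)$, where $\hat V$ is the storage function of $T$. Apply Remark 5. ∎

This supply rate is positive near $z=0$ unless $\epsilon=\beta=0$, so it places no direct restriction on small signals. The main theorem removes both the constant term and the term of degree one.

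**Theorem 7.** *Let $\Sigma$ satisfy Assumptions 1 and 2. There is a constant $C_*$, depending only on $\alpha,d,L,A,B$ and the dimensions, with the following property. Let $\epsilon,\beta\ge0$ and $|\Pi|\le1$. If $\Sigma\preceq^\epsilon T$ and $T$ is $\Pi$-quasi-dissipative with bias $\beta$, then $\Sigma$ is QSR dissipative with matrices $(Q+\delta I,\ S,\ R+\delta I)$, where*
$$\delta=C_*\left(\epsilon^{\frac{\alpha}{1+\alpha}}+\beta^{\frac{\alpha}{2+\alpha}}\right).\tag{2}$$

*Proof.* The proof is given in the Appendix. ∎

The loss has order $\epsilon^{1/2}+\beta^{1/3}$ for $\alpha=1$ and order $\epsilon^{2/3}+\beta^{1/2}$ for $\alpha=2$. Any matrix $\Pi_1>\Pi$ is thus valid for $\Sigma$ once $\epsilon$ and $\beta$ are small enough. Taking $T=\Sigma$ shows that, in this class, a bias $\beta$ can always be exchanged for a loss $C_*\beta^{\alpha/(2+\alpha)}$ in the matrices.

**Corollary 8.** *Suppose the hypotheses of Theorem 7 hold.*

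1. *If $\omega=u^Ty-\rho|y|^2-\nu|u|^2$, then $\Sigma$ has passivity indices $(\rho-\delta,\nu-\delta)$.*
2. *If $Q+\delta I<0$, then $\Sigma$ has finite $\mathcal L_2$ gain, with an additive constant depending only on the initial state. Moreover, $x(t)\to0$ for every initial state and every square integrable input.*

*Proof.* The first claim is a special case of the theorem. In the second, $\omega(z)+\delta|z|^2\le-k_1|y|^2+k_2|u|^2$ for some $k_1,k_2>0$, which gives the gain bound. If $u$ is square integrable, then so is $z$, and (1) makes $\min\{1,|x|^2\}$ integrable. Lemma A.3 of the Appendix then gives $x(t)\to0$. ∎

Neither exponent in (2) can be increased.

**Theorem 9.** *Let $\alpha\in(0,2]$, $\epsilon,\beta\in[0,1]$ and $\omega=uy$. On either time axis there are a scalar system $\Sigma$ and an abstraction $T$ that satisfy the hypotheses of Theorem 7, with $d,L,A,B$ independent of $\epsilon$ and $\beta$, such that $\Sigma$ is not $(\Pi+\delta I)$-dissipative for*
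$$0\le\delta<\tfrac14\left(\epsilon^{\frac{\alpha}{1+\alpha}}+\beta^{\frac{\alpha}{2+\alpha}}\right).$$
*For $\alpha=2$, the system $\Sigma$ is polynomial of degree three with coefficients in $[-1,1]$.*

*Proof.* Put $r=\max\{\epsilon^{1/(1+\alpha)},\beta^{1/(2+\alpha)}\}$ and $X=U=[-1,1]$. Take $\dot x=-x+u$ or $x(t+1)=u(t)$, with output
$$y=u\,(|u|^\alpha-r^\alpha).$$
Both assumptions hold with $d=1$, $W=x^2$ and an absolute constant $L$.

If $r^{1+\alpha}=\epsilon$, let $T$ have one state and output $\hat y=u\max\{|u|^\alpha-r^\alpha,0\}$. It is passive, and $|y-\hat y|\le\epsilon$. Otherwise $r^{2+\alpha}=\beta$. Then $uy\ge-\beta$, and we take $T=\Sigma$.

Dissipativity requires a nonnegative supply at each equilibrium $x=u$. Dividing $uy+\delta(u^2+y^2)\ge0$ by $u^2$ and letting $u\to0$ gives $\delta(1+r^{2\alpha})\ge r^\alpha$. Hence $\delta\ge r^\alpha/2$, which implies the claim. ∎

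### 3.2. Certification by finite abstractions

In this subsection time is discrete, as for a sampled system. We suppose that $X,U$ are compact and that
$$|g(x,u)-g(\hat x,\hat u)|\le\ell\,(|x-\hat x|+|u-\hat u|)\quad\text{on }X\times U .$$
The following model is of the type used in [1, 4].

**Definition 10.** For $\eta>0$, choose finite $\eta$-nets $X_\eta\subseteq X$ and $U_\eta\subseteq U$, and put $\epsilon_\eta=(2\ell+1)\eta$. The transition system $T_\eta$ has states $X_\eta$, inputs $U_\eta$ and output map $h$. It has a transition $\hat x\xrightarrow{\hat u}\hat x'$ whenever $|f(\hat x,\hat u)-\hat x'|\le\epsilon_\eta$. Give this transition the weight $\omega(h(\hat x,\hat u),\hat u)$, and set
$$\beta_\eta=\max\{0,\ -(\text{minimum mean weight of a cycle of }T_\eta)\}.$$

The number $\beta_\eta$ can be computed by Karp's algorithm [19].

**Theorem 11.** *In the setting of this subsection, let Assumptions 1 and 2 hold, let $|\Pi|\le1$, and let $\delta_\eta$ be given by (2) with $(\epsilon,\beta)=(\epsilon_\eta,\beta_\eta)$. Then:*

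1. *$\Sigma$ is $(\Pi+\delta_\eta I)$-dissipative for every $\eta>0$;*
2. *$\delta_\eta\to0$ as $\eta\to0$ if and only if $\Sigma$ is $(\Pi+\delta I)$-dissipative for every $\delta>0$.*

*Proof.* The proof is given in the Appendix. ∎

**Remark 12.**

1. Suppose that $\Pi_1$ holds with a margin, meaning that $\Sigma$ is $\Pi$-dissipative for some $\Pi<\Pi_1$. In the setting of Theorem 11, every sufficiently fine model then certifies exact $\Pi_1$-dissipativity. No regularity of the storage function of $\Sigma$ is needed, whereas [1, Theorem 17] uses a Lipschitz one.
2. The constant $C_*$ is uniform over systems with the same data $\alpha,d,L,A,B$ and dimensions. We have not evaluated it numerically. Optimality refers to the exponents.

## 4. Examples

All examples are scalar and in continuous time, with $X=U=[-1,1]$.

**Example 1 (Lipschitz bounds are not enough).** Let $\Sigma$ and $T$ both have dynamics $\dot x=-x+u$, with outputs $y=-\epsilon\sin(u/\epsilon)$ and $\hat y=0$. The identity is an approximate input-output simulation relation of precision $(0,\epsilon)$. The abstraction is dissipative with $(Q_2,S_2,R_2)=(0,\frac12,0)$.

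According to [1, Theorem 14], $\Sigma$ would be dissipative whenever $S_1=S_2$ and, for some positive $\zeta_i$,
$$Q_1-Q_2\ge\zeta_1Q_1^2+\zeta_3,\qquad R_1-R_2\ge\zeta_2S_1^2+\zeta_4R_1^2 .$$
These conditions hold for $Q_1=R_1=\delta>0$ and small $\zeta_i$. However, the supply at the equilibrium $x=u$ is $(2\delta-1)u^2+o(u^2)$. So $\Sigma$ is not dissipative for any $\delta<\frac12$, however small $\epsilon>0$ is. The Lipschitz constants and Assumption 2 are uniform in $\epsilon$.

**Example 2 (Stabilizability cannot be omitted).** Let $\dot x=-x^3$, $y=x$ and $\omega=-y^2$. Assumption 1 and inequality (1) hold. Since $x(t)^2=x_0^2/(1+2x_0^2t)$, the system is quasi-dissipative with every positive bias. But $\int_0^\infty y^2=\infty$ for $x_0\ne0$, so it is not $(\Pi+\delta I)$-dissipative for any $\delta<1$.

**Example 3 (A uniform detectability bound cannot be omitted).** Let $\dot x=-x+x^3$, $y=\epsilon x$ and $\omega=-y^2$, with $0<\epsilon\le1$. Assumption 1 holds uniformly in $\epsilon$, and $A=-1$. The same dynamics with zero output form a $\Pi$-dissipative abstraction of precision $\epsilon$. The equilibrium $x=1$, $u=0$ again excludes every $\delta<1$.

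## 5. Conclusion

Approximate input-output simulation by itself transfers only quasi-dissipativity. Under Assumptions 1 and 2 it transfers exact QSR dissipativity, even from a biased abstraction, and the worst-case loss has order $\epsilon^{\alpha/(1+\alpha)}+\beta^{\alpha/(2+\alpha)}$. For Lipschitz discrete-time systems of this class on compact sets, a cycle computation on a finite model therefore certifies any quadratic supply rate that holds with a margin. Good numerical values of $C_*$ remain to be found.

## Appendix

### Proof of Theorem 7

The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $\alpha,d,L,A,B$ and the dimensions. Put $\alpha'=\min\{\alpha,1\}$. For an integer $k$, *block $k$* is the time interval $[k,k+1)$, which is a single instant in discrete time. We write $\int_{[k]}$ for the integral over it.

#### Step 1. Reduction to removal of a bias

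We will find $r_0\in(0,1]$, depending on the same data, for which the following holds.

**Claim.** *If $|\Pi|\le1$, $0<r\le r_0$, and $\Sigma$ is $\Pi$-quasi-dissipative with bias $r^{2+\alpha}$, then $\Sigma$ is $(\Pi+Cr^\alpha I)$-dissipative.*

To deduce the theorem, put $r=\max\{\epsilon^{1/(1+\alpha)},\beta^{1/(2+\alpha)}\}$. The case $r=0$ is Proposition 6. If $r>r_0$ and $C_*\ge r_0^{-\alpha}$, then $\Pi+\delta I\ge0$ and there is nothing to prove. Otherwise
$$2\epsilon|z|+\epsilon^2+\beta\le r^\alpha|z|^2+3r^{2+\alpha}.$$
By Proposition 6, the Claim applies to $(\Pi+r^\alpha I)/3$, and this gives (2).

From now on the hypotheses of the Claim hold, with storage function $V$.

#### Step 2. A contracting local model

Choose $K$ so that $A_K=A+BK$ is stable. After a linear change of state coordinates, there is $\kappa\in(0,\frac14]$ such that $x^TA_Kx\le-2\kappa|x|^2$ in continuous time, or $|A_K|\le\exp(-2\kappa)$ in discrete time. This change alters $d$ and $L$ by factors depending only on the data. Put $\gamma=\exp(-\kappa)$.

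Suppose that a signal $e$ satisfies
$$|\mathcal De-A_Ke|\le\lambda(t)|e|+F(t),\qquad\lambda,F\ge0,\qquad\int_{[k]}\lambda\le\kappa/2 .$$
Gronwall's inequality, or $\gamma^2+\kappa/2\le\gamma$ in discrete time, gives
$$|e(k+1)|\le\gamma|e(k)|+2\int_{[k]}F,\qquad |e(t)|\le2|e(k)|+2\int_{[k]}F\quad(k\le t\le k+1).\tag{3}$$
If $e$ is periodic and the hypothesis holds on all blocks, iteration gives
$$|e(t)|\le C\sum_{j\ge0}\gamma^j\int_{[\lfloor t\rfloor-j]}F,\tag{4}$$
with $C$ depending only on $\kappa$.

We choose small constants $d_1\ge d_2>0$ and $\theta>0$, in this order. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $B_{d_1}$ and supported in $B_{2d_1}$, with $|\chi'|\le2/d_1$. Let $\sigma:\mathbb R^m\to B_{2d_2}$ be smooth with bounded derivatives and equal to the identity on $B_{d_2}$. Define
$$\begin{aligned}\varphi(x,v)&=B\sigma(v)+\chi(x)\big[f(x,Kx+\sigma(v))-A_Kx-B\sigma(v)\big],\\ H(x,v)&=\chi(x)\big(h(x,Kx+\sigma(v)),\ Kx+\sigma(v)\big).\end{aligned}$$
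For small $d_1$, these maps are defined on $\mathbb R^n\times\mathbb R^m$ and have bounded $C^{1+\alpha}$ norms. On the support of $\chi$, the square bracket is $O(d_1^{1+\alpha'})$ and its $x$-derivative is $O(d_1^{\alpha'})$. Fix $d_1$ so small that $\varphi$ is $\kappa/4$-Lipschitz in $x$.

In continuous time, short large inputs can occur while the state stays small. We represent them by a *pulse* $w$, which is either $0$ or an element of $U$ with $|w|>d_2/2$. Set $\varphi_0=0$, $H_0=0$ and, for $w\neq0$,
$$\varphi_w=\chi(x)\big[f(x,w)-A_Kx-\varphi(x,v)\big],\qquad H_w=\chi(x)\big[(h(x,w),w)-H(x,v)\big].$$
By Assumption 1(b), these maps have $C^{1+\alpha}$ norms at most $C_0|w|$, where $C_0$ depends also on $d_1,d_2$.

A *command* is a bounded Borel signal $(v,w)$ with $\int_{[k]}|w|\le\theta$ on each block. The *model* is
$$\mathcal Dx=A_Kx+(\varphi+\varphi_w)(x,v),\qquad z=(H+H_w)(x,v).\tag{5}$$
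While $|x|\le d_1$, it coincides with $\Sigma$ under the input $u=Kx+\sigma(v)$ if $w=0$, and $u=w$ otherwise.

Take $\theta\le\kappa/(4C_0)$. Then (3) applies, with $\lambda=\kappa/4+C_0|w|$ and $F=0$, to the difference of two solutions with the same command. For a command of integer period $N$ the period map is thus a contraction. So there is a unique $N$-periodic solution, which we call the *response*.

By (4), the response satisfies $|x|\le C(2Ld_2+C_0\theta)$, where $C$ depends only on $\kappa$. Fix $d_2$ and then $\theta$ so that this bound is at most $d_1$. Every response is now a periodic trajectory of $\Sigma$. Therefore
$$\frac1N\int_0^N\omega(z)\ge-r^{2+\alpha}.\tag{6}$$

#### Step 3. Superposition of independent commands

Fix $N$. No constant below depends on it. We consider random $N$-periodic commands that are jointly measurable and uniformly bounded. Their responses are jointly measurable, being limits of successive approximations. Write
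$$\|p\|=\sup_t\big(\mathbb E|p(t)|^2\big)^{1/2},\qquad J(v,w)=\mathbb E\,\frac1N\int_0^N\omega(z).$$
Let $\mathcal C(s)$ be the class of random commands for which $\|v\|\le s$, $\|w\|\le s$, and $\mathbb Ev(t)$ does not depend on $t$. Since $|w|\le2|w|^2/d_2$, such commands also satisfy $\mathbb E|w(t)|\le Cs^2$.

Two pulse signals $w_a,w_b$ are merged block by block into $w=w_a\oplus w_b$. Let $M_a,M_b$ be the integrals of $|w_a|,|w_b|$ over the current block.

- If $M_a+M_b\le\theta$, keep at each time the pulse of larger norm.
- Otherwise, keep on the whole block the signal with the larger integral.

Ties go to $w_a$. The merged signal has block integrals at most $\theta$. It satisfies $|w|^2\le|w_a|^2+|w_b|^2$ and $w_a\oplus0=w_a$.

Put $I_a=|w_a|+M_a$ and $I_b=|w_b|+M_b$. For $\psi\in\{\varphi,H\}$, with suprema over $(x,v)$, we have
$$\sup|\psi_w-\psi_{w_a}-\psi_{w_b}|\le CI_aI_b,\qquad\int_{[k]}\sup|\psi_w-\psi_{w_a}|\le CM_b,\tag{7}$$
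and likewise with $a,b$ exchanged.

Indeed, the first left side is at most $C_0$ times the norm of the discarded pulse. Under the first rule this norm is at most $2|w_a||w_b|/d_2$. Under the second rule, if $w_b$ is discarded, then $M_a>\theta/2$ and so $|w_b|\le2M_a|w_b|/\theta$; the other case is symmetric. The second integrand vanishes unless $w_b$ is kept, and is then at most $C_0(|w_a|+|w_b|)$. In that case $|w_a|\le|w_b|$ under the first rule, and $M_a\le M_b$ under the second. This proves (7).

**Lemma A.1.** *Let $s\le2$ and let $c$ be a constant vector with $|c|\le s$. Let $(a,w_a),(b,w_b)\in\mathcal C(s)$ be independent, with $\mathbb Ea=\mathbb Eb=0$. Then*
$$J(c+a+b,\,w_a\oplus w_b)-J(c+a,w_a)-J(c+b,w_b)+J(c,0)=O(s^{2+\alpha}).$$

*Proof.* Let $\xi,\xi_a,\xi_b,\xi_0$ be the pairs $(x,v)$ of the four responses, in the displayed order, and let $z,z_a,z_b,z_0$ be their outputs. By uniqueness, $\xi_0$ is constant. Put $w=w_a\oplus w_b$ and
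$$p=\xi_a-\xi_0,\quad q=\xi_b-\xi_0,\quad\bar p=\xi-\xi_b,\quad\bar q=\xi-\xi_a,\quad\Delta=\bar q-q=\bar p-p .$$
The signals $p$ and $q$ are independent, and the $v$-component of $\Delta$ is zero. Let $\mathbb E_b$ average over $(b,w_b)$ with $(a,w_a)$ fixed, and define $\mathbb E_a$ likewise. Note that $\|I_b\|\le2s$ and $\mathbb EI_b\le Cs^2$, and similarly for $I_a$.

*First differences.* Let $\Phi=\varphi+\varphi_{w_a}$. The $x$-component $e$ of $\bar q$ satisfies
$$\mathcal De-A_Ke=\Phi(\xi_a+\bar q)-\Phi(\xi_a)+(\varphi_w-\varphi_{w_a})(\xi).\tag{8}$$
Apply (4) with $\lambda=\kappa/4+C_0|w_a|$ and $F=C(1+|w_a|)|b|+\sup|\varphi_w-\varphi_{w_a}|$. Minkowski's inequality and (7) give
$$(\mathbb E_b|\bar q(t)|^2)^{1/2}\le Cs\tag{9}$$
for every $t$ and every realization of $(a,w_a)$.

Next, substitute
$$\Phi(\xi_a+\bar q)-\Phi(\xi_a)=\Phi'(\xi_a)\bar q+O\big((1+|w_a|)|\bar q|^{1+\alpha'}\big)$$
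in (8) and apply $\mathbb E_b$. Since $\mathbb E_b\bar q=(\mathbb E_be,0)$, estimate (4) applies to $\mathbb E_be$ with the same $\lambda$. The forcing term has block integrals at most $Cs^{1+\alpha'}+C\,\mathbb EM_b$. Hence
$$|\mathbb E_b\bar q(t)|\le Cs^{1+\alpha'}.\tag{10}$$
Estimates (9) and (10) also hold for $q$, by taking $(a,w_a)=0$. They hold for $\bar p$ and $p$ with $\mathbb E_a$ in place of $\mathbb E_b$.

Let $Z_a=z_a-z_0=H(\xi_0+p)-H(\xi_0)+H_{w_a}(\xi_a)$, and define $Z_b$ likewise. Taylor's formula now gives
$$\|Z_a\|,\|Z_b\|\le Cs,\qquad|\mathbb EZ_a|,|\mathbb EZ_b|\le Cs^{1+\alpha'}.\tag{11}$$
Comparison with the zero response by (4) gives $|\xi_0|+|z_0|\le C|c|$.

*Second differences.* For $\psi\in\{\varphi,H\}$, put
$$\Gamma_\psi=(\psi+\psi_w)(\xi)-(\psi+\psi_{w_a})(\xi_a)-(\psi+\psi_{w_b})(\xi_b)+\psi(\xi_0).$$
The $x$-component of $\Delta$ satisfies $\mathcal D\Delta_x-A_K\Delta_x=\Gamma_\varphi$, and $z=z_0+Z_a+Z_b+\Gamma_H$. Split $\Gamma_\psi=G_1+\dots+G_5$, where
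$$\begin{aligned}G_1&=\psi(\xi_a+q+\Delta)-\psi(\xi_a+q),\\G_2&=\psi(\xi_0+p+q)-\psi(\xi_0+p)-\psi(\xi_0+q)+\psi(\xi_0)\\&=\int_0^1\big[\psi'(\xi_0+\tau p+q)-\psi'(\xi_0+\tau p)\big]p\,d\tau,\\G_3&=\psi_{w_a}(\xi)-\psi_{w_a}(\xi_a),\\ G_4&=\psi_{w_b}(\xi)-\psi_{w_b}(\xi_b),\\G_5&=(\psi_w-\psi_{w_a}-\psi_{w_b})(\xi).\end{aligned}$$
We have
$$|G_2|\le C|p||q|^{\alpha'},\quad|G_3|\le C|w_a||\bar q|,\quad|G_4|\le C|w_b||\bar p|,\quad|G_5|\le CI_aI_b .$$
By independence and (9), each of these four terms has norm at most $Cs^{1+\alpha'}$. Also $|G_1|\le\frac\kappa4|\Delta|$ for $\psi=\varphi$, and $|G_1|\le C|\Delta|$ for $\psi=H$. Applying (4) to $\Delta_x$ yields
$$\|\Delta\|+\|\Gamma_H\|\le Cs^{1+\alpha'}.\tag{12}$$

*Averaged second differences.* We show that
$$\|\mathbb E_b\Gamma_H\|+\|\mathbb E_a\Gamma_H\|\le Cs^{1+\alpha}.\tag{13}$$
For $\alpha\le1$ this follows from (12). Let $\alpha>1$, and put $\Lambda=(\mathbb E_b|\Delta|^2)^{1/2}$, so that $\|\Lambda\|\le Cs^2$. We use four facts:

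- $G_1=\psi'(\xi_a)\Delta+O((|q|+|\bar q|)|\Delta|)$;
- the bracket in $G_2$ equals $\psi''(\xi_0+\tau p)q+O(|q|^\alpha)$;
- $G_3=\psi_{w_a}'(\xi_a)\bar q+O(|w_a||\bar q|^2)$;
- $|\bar p|\le|p|+|\Delta|$.

With (9), (10) and the Cauchy–Schwarz inequality, they give
$$\begin{aligned}|\mathbb E_bG_1-\psi'(\xi_a)\mathbb E_b\Delta|&\le Cs\Lambda,&|\mathbb E_bG_2|&\le Cs^\alpha|p|,&|\mathbb E_bG_3|&\le Cs^2|w_a|,\\|\mathbb E_bG_4|&\le C(s^2|p|+s\Lambda),&|\mathbb E_bG_5|&\le Cs^2I_a.\end{aligned}$$
Thus $\|\mathbb E_b\Gamma_\psi-\psi'(\xi_a)\mathbb E_b\Delta\|\le Cs^{1+\alpha}$. Taking $\psi=\varphi$ and applying (4) to $\mathbb E_b\Delta_x$ gives $\|\mathbb E_b\Delta\|\le Cs^{1+\alpha}$. Taking $\psi=H$ then bounds $\mathbb E_b\Gamma_H$. The argument for $\mathbb E_a$ is symmetric, so (13) holds.

*The supply.* Since $\omega$ is quadratic,
$$\omega(z)-\omega(z_a)-\omega(z_b)+\omega(z_0)=2Z_a^T\Pi Z_b+2z_a^T\Pi\Gamma_H+2Z_b^T\Pi\Gamma_H+\omega(\Gamma_H).$$
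By independence, (11) and (12), the first and last terms have expectation $O(s^{2+2\alpha'})$, and $2\alpha'\ge\alpha$. The middle terms have expectations $2\mathbb E[z_a^T\Pi\,\mathbb E_b\Gamma_H]$ and $2\mathbb E[Z_b^T\Pi\,\mathbb E_a\Gamma_H]$. These are $O(s^{2+\alpha})$ by (11) and (13). Averaging over time finishes the proof. ∎

#### Step 4. Removal of the bias for periodic responses

**Lemma A.2.** *Let $(v,w)$ be a deterministic $N$-periodic command with $\int_{[k]}|w|\le\theta/2$ on every block. Its response satisfies*
$$\int_0^N\omega(z)\ge-Cr^\alpha\int_0^N(|v|^2+|w|^2).$$

*Proof.* First consider a constant command $(c,0)$ with $|c|\le2$. Its response $x_0=O(|c|)$ solves $\bar Ax_0=\varphi(x_0,c)$. Here $\bar A$ is the invertible matrix $-A_K$ in continuous time and $I-A_K$ in discrete time. As $\varphi'(0,0)=[\,0\ \ B\,]$, we get $x_0=\bar A^{-1}Bc+O(|c|^{1+\alpha'})$.

For $\alpha>1$, substitute this in the second-order Taylor formulas of $\varphi$ and then $H$. For $\alpha\le1$, use the first-order formula of $H$. In both cases $z_0$ is a polynomial in $c$ of degree at most two without constant term, up to $O(|c|^{1+\alpha})$. Consequently
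$$J(c,0)=J_2(c)+J_3(c)+O(|c|^{2+\alpha}),\tag{14}$$
where $J_2,J_3$ are homogeneous polynomials of degrees two and three, possibly zero.

Let $Y$ take the values $\pm\sqrt2$ with probabilities $\frac12(1\pm1/\sqrt2)$. Then $\mathbb EY=1$ and $\mathbb EY^2=\mathbb EY^3=2$. For $|c|\le1$, (14) gives
$$\mathbb E_YJ(Yc,0)=2J(c,0)+O(|c|^{2+\alpha}).\tag{15}$$

Now take any $(v,w)\in\mathcal C(s)$ with $s\le1$, and write $v=c+a$ with $c=\mathbb Ev$. Let $(b,w')$ be an independent copy of $(a,w)$, and take $Y$ independent of both. For each fixed value of $Y$,
$$\mathbb E|Yc+a(t)+b(t)|^2=2\,\mathbb E|v(t)|^2 .$$
So $(Yc+a+b,\,w\oplus w')$ belongs to $\mathcal C(\sqrt2s)$.

We apply Lemma A.1 twice, with $2s$ in place of $s$. With the constant $Yc$, it gives
$$J(Yc+a+b,\,w\oplus w')=2J(Yc+a,w)-J(Yc,0)+O(s^{2+\alpha}).$$
With the constant $c$ and the centered commands $(a,w)$ and $((Y-1)c,0)$, it gives
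$$\mathbb E_YJ(Yc+a,w)=J(v,w)+\mathbb E_YJ(Yc,0)-J(c,0)+O(s^{2+\alpha}).$$
Combining these two identities with (15), we obtain
$$\mathbb E_YJ(Yc+a+b,\,w\oplus w')=2J(v,w)+O(s^{2+\alpha}).$$

Let $j(s)=\inf_{\mathcal C(s)}J$. By (6), $-r^{2+\alpha}\le j(s)\le0$. We have shown that
$$\frac{j(s)}{s^2}\ge\frac{j(\sqrt2s)}{2s^2}-Cs^\alpha\qquad(0<s\le1).\tag{16}$$
For $s\ge r$ we have $j(s)/s^2\ge-r^\alpha$. For $0<s<r$, iterate (16) until $2^{k/2}s\ge r$ for the first time. The errors form a geometric series with sum $O(r^\alpha)$. Hence $j(s)\ge-Cr^\alpha s^2$ for all $s>0$, and clearly $j(0)=0$.

Finally, shift the given deterministic command by a time uniformly distributed over one period. Each shift is a command, because a unit interval meets at most two blocks. The resulting random command lies in $\mathcal C(s)$ with $s^2=\frac1N\int_0^N(|v|^2+|w|^2)$, and shifting does not change the mean supply. The lemma follows. ∎

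#### Step 5. Small blocks and shadow trajectories

Fix an arbitrary trajectory $(x,z)$ of $\Sigma$ on $[0,N]$, with $N$ an integer. Put
$$\mu=|z|^2+\min\{1,|x|^2\},\qquad\mu_k=\int_{[k]}\mu,\qquad\mathcal E=\int_0^N\mu .$$

**Lemma A.3.** *There are constants $c_0,C_1>0$ such that, if $\mu_k\le c_0$, then*
$$|x(t)|\le C_1\sqrt{\mu_k}\le d_1/2\qquad(k\le t\le k+1).$$
*On such a block, $(x,z)$ solves (5) with a command satisfying $|w|\le|u|$, $\int_{[k]}|w|\le\theta/2$ and $|v|^2+|w|^2\le C\mu$.*

*Proof.* Assumption 1 gives $|f(x,u)|\le C(|x|+|u|)$ for $|x|\le d$ and all $u\in U$. In discrete time this proves the first bound when $c_0<d^2$.

In continuous time, $\phi=\min\{|x|,d\}$ satisfies $|\dot\phi|\le C(\phi+|u|)$ almost everywhere. So
$$\max\phi\le\int_{[k]}(\phi+|\dot\phi|)\le C_1\sqrt{\mu_k}.$$
For small $c_0$ this is at most $d_1/2<d$, and then $\phi=|x|$.

Decrease $c_0$ so that $|Kx|\le d_2/2$ on the block and $2c_0/d_2\le\theta/2$. Take $(v,w)=(u-Kx,0)$ where $|u|\le d_2/2$, and $(v,w)=(0,u)$ elsewhere. Then $\sigma(v)=v$ and $\int_{[k]}|w|\le2\mu_k/d_2$, and the assertions follow. ∎

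Call block $k$ *small* if $\mu_k\le c_0$, and *large* otherwise. Call $k\in\{0,\dots,N-1\}$ *quiet* if
$$\mu_k+\dots+\mu_{l-1}\le r^2(l-k)\qquad\text{for all integers }k<l\le N.\tag{17}$$
We take $r_0^2\le c_0$. A quiet $k$ then starts a small block, and $|x(k)|\le C_1r$.

At most $\mathcal E/r^2$ of the integers $0,\dots,N-1$ are not quiet. To see this, take the first such $k$ and an interval $[k,l)$ violating (17), and repeat from $l$. This covers these integers by disjoint intervals on each of which the mean of $\mu$ exceeds $r^2$.

Put $C_2=1+2C_1/(1-\gamma)$. Given a quiet $k$ and a state $\tilde x(k)$ within $C_2r$ of $x(k)$, define the *shadow* $(\tilde x,\tilde z)$ on $[k,N]$ as follows. On small blocks it solves (5) with the command of Lemma A.3. On large blocks it solves $\Sigma$ with the original input $u$.

**Lemma A.4.** *If $r_0$ is small enough, every shadow is a trajectory of $\Sigma$, and*
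$$|\tilde x(t)-x(t)|\le4C_2r\gamma^{(i-k)/2}\quad(i\le t\le i+1,\ k\le i<N),\qquad\int_k^N|\omega(\tilde z)-\omega(z)|\le Cr^2 .$$

*Proof.* Let $e=\tilde x-x$, and proceed block by block. On a small block, (3) holds with $F=0$. On a large block $i$, Assumption 1(b) and $\mu_i>c_0$ give
$$|e(t)|\le\exp\big(L(1+\sqrt{\mu_i})\big)|e(i)|\le\exp(C\mu_i-\kappa)|e(i)| .$$
Together with (17), these bounds yield, for $i\le t\le i+1$,
$$|e(t)|\le2C_2r\exp\big(-\kappa(i-k)+Cr^2(i+1-k)\big).$$
This implies the first estimate when $Cr_0^2\le\kappa/2$. If also $4C_2r_0\le d_1/2$, the shadow stays in $B_{d_1}$ on small blocks and solves $\Sigma$ there. In particular it enters each large block in $X$, so the induction continues.

On both kinds of block, $|\tilde z-z|\le C(1+|u|)|e|$. Since $\mu_i\le r^2(i+1-k)$, the Cauchy–Schwarz inequality gives
$$\int_{[i]}|\omega(\tilde z)-\omega(z)|\le\int_{[i]}\big(2|z||\tilde z-z|+|\tilde z-z|^2\big)\le Cr^2(i+1-k)\gamma^{(i-k)/2}.$$
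Summing over $i$ proves the second estimate. ∎

#### Step 6. Proof of the Claim

Consider the maximal runs of consecutive small blocks that contain a quiet integer. Let $P$ be their number, and let $k_i\le l_i$ be the first and last quiet integers in the $i$th run. Different runs are separated by large blocks, so
$$P\le1+\mathcal E/c_0.\tag{18}$$
We bound the supply on the intervals $[k_i,l_i)$ by Lemma A.2. On their complement $\Omega$ in $[0,N)$ we use quasi-dissipativity.

*The intervals $[k_i,l_i)$.* Suppose $k_i<l_i$. Extend the command of Lemma A.3 periodically from this interval, and let $\tilde x$ be its response. The error $e=\tilde x-x$ satisfies $|e(l_i)|\le\gamma|e(k_i)|$ by (3), and $e(l_i)-e(k_i)=x(k_i)-x(l_i)$ by periodicity. Hence $|e(k_i)|\le2C_1r/(1-\gamma)$. So the response agrees on this interval with a shadow. Lemmas A.2–A.4 give
$$\int_{k_i}^{l_i}\omega(z)\ge-Cr^\alpha\int_{k_i}^{l_i}\mu-Cr^2.\tag{19}$$

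*The complement.* We build a trajectory of $\Sigma$ that skips all these intervals. It follows $x$ up to time $k_1$. From the state reached, it follows the shadow on $[l_1,k_2]$, then the shadow on $[l_2,k_3]$, and so on, ending with $[l_P,N]$. If $P=0$, it is $x$ itself.

These shadows are defined because the state reached at $k_i$ is within $r$ of $x(k_i)$. This is clear for $i=1$. If it holds for $i$, that state is within $(1+2C_1)r\le C_2r$ of $x(l_i)$, so Lemma A.4 applies from $l_i$. For $i<P$, the interval $[l_i,k_{i+1})$ contains a large block, and (17) forces $k_{i+1}-l_i>c_0/r^2$. The error at $k_{i+1}$ is therefore at most $4C_2r\gamma^{c_0/(2r^2)}$, which is at most $r$ for small $r_0$.

By time invariance, the pieces join to a trajectory from $x(0)$. Each block of $\Omega$ starts either at an integer that is not quiet or at some $l_i$. The duration of the new trajectory is thus at most $\mathcal E/r^2+P$. Quasi-dissipativity and Lemma A.4 give
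$$\int_\Omega\omega(z)\ge-V(x(0))-r^{2+\alpha}\big(\mathcal E/r^2+P\big)-CPr^2.\tag{20}$$

Add (19) and (20), and use (18) and $r^2\le r^\alpha$. This yields
$$\int_0^N\big(\omega(z)+Cr^\alpha\mu\big)\ge-V(x(0))-Cr^2.\tag{21}$$
The same bound holds for a noninteger duration: apply the biased dissipation inequality to an initial piece of length less than one, and (21) to the rest.

Finally, (1) gives $\int\mu\le(1+L)\int|z|^2+W(x(0))$. Every finite trajectory therefore satisfies
$$\int\big(\omega(z)+Cr^\alpha|z|^2\big)\ge-V(x(0))-Cr^\alpha W(x(0))-Cr^2 .$$
Remark 5 proves the Claim, and with it Theorem 7. ∎

### Proof of Theorem 11

Replace each state and input of a trajectory of $\Sigma$ by a nearest point of the corresponding net. The Lipschitz bound shows that the result is a trajectory of $T_\eta$ with $|z-\hat z|\le\epsilon_\eta$. So $\Sigma\preceq^{\epsilon_\eta}T_\eta$.

After $\beta_\eta$ is added to every weight, all cycles have nonnegative weight. The weights of all paths are then bounded below, so $T_\eta$ is $\Pi$-quasi-dissipative with bias $\beta_\eta$. Theorem 7 gives part 1, which implies the "only if" statement of part 2.

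For the converse we use a standard occupation measure argument. Suppose that $\beta_\eta\ge\bar\beta>0$ along a sequence $\eta\to0$. For each such $\eta$, take the uniform distribution on the transitions $(\hat x,\hat u,\hat x')$ of a cycle of minimum mean weight. A subsequence converges weakly to a probability measure $\pi$ on the compact set $X\times U\times X$. Under $\pi$, the first and third marginals agree, $x'=f(x,u)$ almost surely, and the mean of $\omega(h(x,u),u)$ is at most $-\bar\beta$.

Draw $x(0)$ from the first marginal. Recursively, draw $u(k)$ from the conditional law of $u$ given $x=x(k)$, and set $x(k+1)=f(x(k),u(k))$. Every sample path is a trajectory of $\Sigma$, and $\mathbb E\,\omega(z(k))\le-\bar\beta$ for all $k$. The supply is bounded, so Fatou's lemma provides a trajectory with
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\omega(z(k))\le-\bar\beta .$$
If $\Sigma$ is $(\Pi+\delta I)$-dissipative, this lower limit is at least $-\delta\max_{X\times U}|z|^2$. For small $\delta$ this is a contradiction. Hence $\beta_\eta\to0$, and so $\delta_\eta\to0$. ∎

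## References

[1] E. Agarwal, S. Sajja, P. J. Antsaklis and V. Gupta, *Dissipativity of system abstractions obtained using approximate input-output simulation*, arXiv:1711.07529, 2017.

[2] A. Girard and G. J. Pappas, *Approximation metrics for discrete and continuous systems*, IEEE Trans. Automat. Control, 52 (2007).

[3] Y. Tazaki and J. Imura, *Bisimilar finite abstractions of interconnected systems*, in Hybrid Systems: Computation and Control, 2008.

[4] M. Zamani, G. Pola, M. Mazo and P. Tabuada, *Symbolic models for nonlinear control systems without stability assumptions*, IEEE Trans. Automat. Control, 57 (2012).

[5] J. C. Willems, *Dissipative dynamical systems, Part I: General theory*, Arch. Rational Mech. Anal., 45 (1972).

[6] P. Prabhakar, G. Dullerud and M. Viswanathan, *Pre-orders for reasoning about stability*, in Hybrid Systems: Computation and Control, 2012.

[7] P. M. Dower and M. R. James, *Dissipativity and nonlinear systems with finite power gain*, Internat. J. Robust Nonlinear Control, 8 (1998).

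[8] I. G. Polushin and H. J. Marquez, *Boundedness properties of nonlinear quasi-dissipative systems*, IEEE Trans. Automat. Control, 49 (2004).

[9] X. Xu, N. Ozay and V. Gupta, *Passivity-based analysis of sampled and quantized control implementations*, arXiv:1810.11950, 2018.

[10] M. Rungger and P. Tabuada, *A notion of robustness for cyber-physical systems*, arXiv:1310.5199, 2013.

[11] M. Xia, P. J. Antsaklis, V. Gupta and F. Zhu, *Passivity and dissipativity analysis of a system and its approximation*, IEEE Trans. Automat. Control, 62 (2017).

[12] M. Xia, P. J. Antsaklis, V. Gupta and M. J. McCourt, *Passivity and dissipativity of a nonlinear system and its linearization*, Tech. Report ISIS-12-008, University of Notre Dame, 2012.

[13] H. Zakeri and P. J. Antsaklis, *Passivity and passivity indices of nonlinear systems under operational limitations using approximations*, arXiv:1901.00852, 2019.

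[14] A. Strong, R. Lavaei and L. J. Bridgeman, *Improved small-signal L2 gain analysis for nonlinear systems*, arXiv:2309.08034, 2023.

[15] J. W. Lindeberg, *Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung*, Math. Z., 15 (1922).

[16] W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist., 19 (1948).

[17] V. A. Pliss, *On a conjecture of Smale*, Differ. Uravn., 8 (1972).

[18] M. Krichman, E. D. Sontag and Y. Wang, *Input-output-to-state stability*, SIAM J. Control Optim., 39 (2001).

[19] R. M. Karp, *A characterization of the minimum cycle mean in a digraph*, Discrete Math., 23 (1978).
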